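# GDA-AM Without Safeguards: Full-Table Anderson Mixing Converges Superlinearly from a Density-One Set of Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson mixing can make gradient descent ascent (GDA) converge to points that GDA itself moves away from. Nonlinear convergence proofs for the method either assume that its table stays well conditioned or modify the method to enforce this. The same assumption underlies the classical theory of Wolfe's multivariate secant method and of vector extrapolation in cycling mode.

We remove it when the table size $p$ is at least the dimension. Under one explicit generic condition on the first nonlinear Taylor term, unsafeguarded sliding-window Anderson mixing converges from a set of initial tables of density one at the solution. Its exact order is the root $\tau>1$ of $\tau^{p+1}=\tau^p+r-1$, where $r$ is the degree of that term. For almost every problem, restarted extrapolation converges quadratically from a density-one set of starting points. No contraction property is needed, and both results apply to simultaneous and alternating GDA on nonconvex-nonconcave games.

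## 1 Introduction

The simplest method for $\min_x\max_y f(x,y)$ is gradient descent ascent. It can be repelled even by a strict local minimax point. He, Zhao, Xi, Ho and Saad (2022) proposed GDA-AM, which applies Anderson mixing (AM) to the GDA map. They analyzed bilinear games through GMRES. They also argued, by linearization, that local minimax points of general objectives are limits of the method.

Linearization does not prove this. The mixing weights blow up when the stored residuals are nearly affinely dependent, and then the neglected nonlinear terms dominate. This happens arbitrarily close to the solution.

The obstacle is much older than GDA-AM. When the table size equals the dimension, sliding-window AM is the secant method of Wolfe (1959). Its convergence theorem assumes that all future iterates stay in general position (Tornheim, 1964; Ortega and Rheinboldt, 1970). Restarted extrapolation was claimed to converge quadratically by Skelboe (1980), and Smith, Ford and Sidi (1987) found a gap of the same kind in the proof. So we ask: *does Anderson mixing converge when nothing is assumed about its iterates and nothing is done to protect them?*

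**Our contributions:** We answer this for tables at least as large as the dimension.

Theorem 1 proves convergence of sliding-window AM from a density-one set of initial tables and gives its exact order. Its hypotheses involve only derivatives at the solution. It includes Wolfe's method.

Theorem 3 proves the quadratic convergence claimed by Skelboe, for almost every map and a density-one set of starting points.

Both theorems apply to GDA-AM at generic stationary points of arbitrary smooth games. To our knowledge, they are the first convergence theorems for these unmodified methods in dimension at least two that assume nothing about the trajectory.

## 2 Preliminaries and background

### 2.1 Minimax optimization

Write $w=(x,y)\in\mathbb R^n$ with $n\ge2$, and let $\Sigma=\operatorname{diag}(I,-I)$. The GDA maps with step size $\eta>0$ are
$$g^{\rm sim}(w)=w-\eta\Sigma\nabla f(w),\qquad g^{\rm alt}(w)=\big(x',\;y+\eta\nabla_yf(x',y)\big),$$
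where $x'=x-\eta\nabla_xf(x,y)$.

We call a stationary point a *strict local minimax point* if $\nabla_{yy}f\prec0$ and the Schur complement of this block in $\nabla^2f$ is positive definite (Jin et al., 2020). The Hessian is then nonsingular.

### 2.2 Fixed-point iteration and Anderson mixing

Let $F(w)=g(w)-w$. Given a table $w_0,\dots,w_p$, let $\mathcal F$ be the matrix with columns $F(w_{i+1})-F(w_i)$. The *mixing step* is
$$\operatorname{Mix}(w_0,\dots,w_p)=g(w_p)-\sum_{i=0}^{p-1}\gamma_i\big(g(w_{i+1})-g(w_i)\big),\qquad \gamma=\mathcal F^{+}F(w_p).$$
This is the usual unconstrained least-squares form (Fang and Saad, 2009; Walker and Ni, 2011). The pseudoinverse selects the solution of least norm.

**Definition.** A set has *density one* at a point if the fraction of the ball of radius $\rho$ about that point which it occupies tends to $1$ as $\rho\to0$.

### 2.3 AM and GMRES

On affine problems, AM with a table grown from one point reproduces GMRES, provided GMRES does not stagnate (Walker and Ni, 2011; Potra and Engler, 2013). For games this proviso matters.

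**Remark.** On a bilinear game, simultaneous GDA-AM with a table grown from one point never reduces the residual in exact arithmetic.

Indeed, $F(g(w))=(I+K)F(w)$ with $K$ skew-symmetric. Let $m_t$ be the point of least norm in the affine hull of the stored residuals. These residuals lie in the hyperplane $\{v:\langle v,m_t\rangle=\|m_t\|^2\}$, and so does the next residual $(I+K)m_t$. Hence $\|m_{t+1}\|\ge\|m_t\|$, whichever entries are discarded.

Theorem 4.1 of He et al. therefore holds for GMRES-type extrapolation at best, and not for that implementation. The two versions below fill the table before mixing.

## 3 GDA-AM with a full table

**Algorithm 1 (sliding window, $p\ge n$).** Start from any table $w_0,\dots,w_p$. For $t\ge p$, set $w_{t+1}=\operatorname{Mix}(w_{t-p},\dots,w_t)$.

**Algorithm 2 (restarted).** Start from any point $v_0$. For $k\ge0$, set $v_{k+1}=\operatorname{Mix}(v_k,g(v_k),\dots,g^n(v_k))$.

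For $p=n$, Algorithm 1 is Wolfe's secant method. Algorithm 2 is reduced rank extrapolation in cycling mode. At this table size it coincides with minimal polynomial extrapolation and with Henrici's method whenever $\mathcal F$ is invertible.

## 4 Convergence results for GDA-AM

Let $w^*$ be a fixed point of $g$. Throughout, $g$ is $C^{r+1}$ near $w^*$ for some $r\ge2$, and
$$F(w^*+e)=J\big(e+Q(e)\big)+O(\|e\|^{r+1}).\tag{1}$$
Here $J$ is invertible and $Q$ is a homogeneous polynomial map of degree $r$. The Jacobian $G=I+J$ of $g$ may have eigenvalues outside the unit disk. Proofs are in Appendix C.

### 4.1 Sliding-window GDA-AM

**Theorem 1 (Convergence and exact order).** *Assume that the polynomial $\det DQ$ is not identically zero. Let $p\ge n$, and let $\tau>1$ solve*
$$\tau^{p+1}=\tau^p+r-1.$$
*For a set of initial tables of density one at $(w^*,\dots,w^*)$, Algorithm 1 converges to $w^*$, and*
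$$\tau^{-t}\log\frac1{\|w_t-w^*\|}$$
*has a finite positive limit.*

**Corollary 2.** *Let $f$ be $C^{r+2}$ near a stationary point with nonsingular Hessian. Suppose that the first nonzero Taylor term $T$ of $f$ beyond the quadratic one has degree $r+1$, and that $\det\nabla^2T\not\equiv0$. Then the conclusion of Theorem 1 holds for simultaneous GDA-AM with every $\eta>0$. It holds for alternating GDA-AM with all but finitely many $\eta>0$.*

*Proof.* For simultaneous GDA, $J=-\eta\Sigma\nabla^2f$ and $JQ=-\eta\Sigma\nabla T$. Alternation multiplies $J$ by a unit block triangular matrix. It replaces $\Sigma\nabla T$ by a map of degree $r$ that depends polynomially on $\eta$ and equals $\Sigma\nabla T$ at $\eta=0$. ∎

### 4.2 Restarted GDA-AM

**Theorem 3 (Quadratic convergence).** *Take $r=2$ in (1). In each of the following cases there is a constant $C$ such that, for a set of starting points of density one at $w^*$, Algorithm 2 converges to $w^*$ and*
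$$\|v_{k+1}-w^*\|\le C\|v_k-w^*\|^2\qquad\text{for all }k.$$

*(a) The matrix $G$ has a cyclic vector, its eigenvalues satisfy $\lambda_a\lambda_b\ne\lambda_c$ for all $a,b,c$, and $D^2g(w^*)$ lies outside a null set depending only on $G$.*

*(b) The map $g$ is simultaneous or alternating GDA with a fixed $\eta>0$, the objective $f$ is $C^4$, and $(\nabla^2f(w^*),\nabla^3f(w^*))$ lies outside a null set.*

### 4.3 Discussion of obtained rates

**An exceptional set is unavoidable.** Let $p=n$, and suppose $F$ is not affine near $w^*$. Arbitrarily near $w^*$ there is a table such that:

- $F(w_0)-2F(w_1)+F(w_2)=0$, while $w_0-2w_1+w_2\neq0$;
- the affine hull of the residuals is a hyperplane that misses $0$.

For nondegenerate tables approaching this one, the mixing weights tend to infinity in the direction $\pm(1,-2,1,0,\dots,0)$. Thus an open set of tables is thrown arbitrarily far away in one step, where local hypotheses say nothing.

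**Table size.** The order $\tau$ decreases with $p$. Among tables with $p\ge n$, the smallest is therefore the fastest.

**Which points attract.** Corollary 2 covers every strict local minimax point that satisfies the condition on $T$, even if it repels GDA. It equally covers local maxima and all other types of stationary point. Full-table GDA-AM finds stationary points and does not select among them.

## 5 An example

The first function in Figure 1 of He et al. is
$$f(x,y)=\big(4x^2-(y-3x+0.05x^3)^2-0.1y^4\big)e^{-0.01(x^2+y^2)}.$$
Its quadratic part is $-5x^2+6xy-y^2$. The origin is a strict local minimax point, and it repels simultaneous GDA for every $\eta$.

There is no cubic term. The quartic term has $T(1,0)=0.35$ and $T(0,1)=-0.09$. A binary form with identically vanishing Hessian determinant is a multiple of a power of a linear form. Since $T$ changes sign, $\det\nabla^2T\not\equiv0$. Corollary 2 applies with $r=3$, giving order about $1.70$ for $p=2$ and $1.54$ for $p=3$.

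## 6 Conclusion

With a full table, the conditioning assumption in the theory of Anderson mixing can be replaced by a generic condition on the problem, at the price of a set of starts of density zero. The results are local and concern exact arithmetic. They do not cover $p<n$, or a sliding window grown from a single point.

## References

- M. Benedicks and L. Carleson. On iterations of $1-ax^2$ on $(-1,1)$. *Ann. of Math.*, 1985.
- H. Fang and Y. Saad. Two classes of multisecant methods for nonlinear acceleration. *Numer. Linear Algebra Appl.*, 2009.
- C. Favre and M. Jonsson. Brolin's theorem for curves in two complex dimensions. *Ann. Inst. Fourier*, 2003.
- W. Gragg and G. Stewart. A stable variant of the secant method for solving nonlinear equations. *SIAM J. Numer. Anal.*, 1976.
- H. He, S. Zhao, Y. Xi, J. Ho and Y. Saad. GDA-AM: On the effectiveness of solving minimax optimization via Anderson acceleration. *ICLR*, 2022.
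- K. Jbilou and H. Sadok. Some results about vector extrapolation methods and related fixed-point iterations. *J. Comput. Appl. Math.*, 1991.
- C. Jin, P. Netrapalli and M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
- J. Ortega and W. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. 1970.
- S. Pollock and L. Rebholz. Anderson acceleration for contractive and noncontractive operators. *IMA J. Numer. Anal.*, 2021.
- F. Potra and H. Engler. A characterization of the behavior of the Anderson acceleration on linear problems. *Linear Algebra Appl.*, 2013.
- T. Quartz, J. Liu and H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.
- A. Sidi. A convergence study for reduced rank extrapolation on nonlinear systems. *Numer. Algorithms*, 2020.
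- S. Skelboe. Computation of the periodic steady-state response of nonlinear networks by extrapolation methods. *IEEE Trans. Circuits Syst.*, 1980.
- D. Smith, W. Ford and A. Sidi. Extrapolation methods for vector sequences. *SIAM Review*, 1987.
- L. Tornheim. Convergence of multipoint iterative methods. *J. ACM*, 1964.
- A. Toth and C. T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.*, 2015.
- H. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.*, 2011.
- F. Wei, C. Bao, Y. Liu and G. Yang. Convergence analysis for restarted Anderson mixing and beyond. arXiv:2307.02062, 2023.
- P. Wolfe. The secant method for simultaneous nonlinear equations. *Comm. ACM*, 1959.
- H. Ye, D. Lin, X. Chang and Z. Zhang. Anderson acceleration without restart: a novel method with $n$-step super quadratic convergence rate. arXiv:2403.16734, 2024.

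## Appendix A. Related work

For $p=n$ and $r=2$, the number $\tau$ is the classical order of the secant method, obtained there under a general-position assumption on the iterates (Tornheim, 1964; Ortega and Rheinboldt, 1970). Jbilou and Sadok (1991) and Sidi (2020) analyze restarted extrapolation under related assumptions. For general depth, Toth and Kelley (2015) assume bounded mixing weights, and Pollock and Rebholz (2021) assume sufficiently independent columns. Gragg and Stewart (1976), Wei et al. (2023) and Ye et al. (2024) modify the method instead.

On the negative side, Quartz et al. (2026) show that no Lipschitz constant guarantees global convergence at depth two or more. Lerman and Zhang (2026) construct divergent choices of minimizing weights from arbitrarily close starts, and note that this does not settle the behavior of a prescribed selection rule.

Our proof borrows two ideas from dynamics. Repeatedly discarding orbits that approach a singular set too quickly follows Benedicks and Carleson (1985). Controlling volume loss through the growth of multiplicities is familiar in complex dynamics (Favre and Jonsson, 2003).

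## Appendix B. The mixing step in scaled variables

Put $w^*=0$ and $N(e)=J^{-1}F(e)-e$. By Taylor's theorem,
$$\|D^j(N-Q)(e)\|\le C\|e\|^{r+1-j},\qquad j=0,1,2.\tag{2}$$
Given a table $e_0,\dots,e_p$, choose any scales $1\ge d_0\ge\dots\ge d_p>0$ and set
$$z_i=\frac{e_i}{d_i},\quad s_i=\frac{d_{i+1}}{d_i},\quad \nu_i=\frac{N(e_i)}{d_i^r},\quad \xi_i=z_i+d_i^{r-1}\nu_i,\quad a_i=s_i\xi_{i+1}-\xi_i.$$
Let $U=[a_0,\dots,a_{n-1}]$. When $U$ is invertible, define
$$X=U^{-1}[a_n,\dots,a_{p-1}],\qquad Y_{li}=(d_l/d_i)^2X_{il}\quad(0\le i<n\le l<p).$$
Both matrices are empty if $p=n$.

**Lemma 4.** *If $U$ is invertible, then $\operatorname{Mix}(e_0,\dots,e_p)=d_0^{r-1}d_p\,\Theta$, where*
$$\Theta=-\Big(\frac{d_p}{d_0}\Big)^{r-1}\nu_p+\sum_{i<p}\Big(\frac{d_i}{d_0}\Big)^{r-1}\omega_i\,(s_i^r\nu_{i+1}-\nu_i),\qquad \omega=\begin{bmatrix}I\\Y\end{bmatrix}(I+XY)^{-1}U^{-1}\xi_p.$$
*The function $\Theta$ is rational in $(z,\nu,s,d_0)$. On bounded sets with $s\in[0,1]^p$, it and its derivatives up to order three are bounded by $C(1+|\det U|^{-C})$.*

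*Proof.* The columns of $J^{-1}\mathcal F$ are $d_ia_i$, so $\mathcal F$ has full row rank and $\mathcal F\gamma=F(e_p)$. Since $g(e)=(I+J^{-1})F(e)-N(e)$, the step returns
$$-N(e_p)+\sum_i\gamma_i\big(N(e_{i+1})-N(e_i)\big).$$
Let $W_1=\operatorname{diag}(d_0,\dots,d_{n-1})$, $W_2=\operatorname{diag}(d_n,\dots,d_{p-1})$ and $Z=W_1^{-1}XW_2$. The solution of least norm is
$$\gamma=\begin{bmatrix}I\\Z^\top\end{bmatrix}(I+ZZ^\top)^{-1}W_1^{-1}U^{-1}d_p\xi_p.$$
Because $Y=W_2Z^\top W_1^{-1}$ and $XY=W_1ZZ^\top W_1^{-1}$, this says $d_i\gamma_i=d_p\omega_i$. The formula follows.

Each ratio $d_l/d_i$ with $l\ge i$ is a monomial in $s$. Also $\det(I+XY)=\det(I+ZZ^\top)\ge1$, and this inequality extends by continuity to $s\in[0,1]^p$. So $\det U$ is the only denominator that can be small. ∎

## Appendix C. Theoretical results

### C.1 Difficulty of the analysis

When successive errors have very different sizes, Lemma 4 shows that the new error points almost along $Q(e_0)$. The directions therefore follow $p+1$ interleaved orbits of $Q$ on projective space. These orbits may be chaotic or may all approach one direction, so uniform conditioning cannot be expected.

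We compare two rates instead. The degree of $Q^m$ grows by a factor $r$ every $p+1$ steps, and this limits how fast most orbits can degenerate. Over the same steps, the logarithm of the error grows by the factor $\tau^{p+1}$. The proof rests on the inequality
$$\tau^{p+1}=\tau^p+r-1>r.$$

### C.2 A stability principle

Let $\mathbb M$ be a product of unit spheres, and let $h:\mathbb M\to[0,\frac12]$ be Lipschitz. Let $A$ be an invertible, primitive, nonnegative $q\times q$ matrix with Perron root $\tau>1$. For $\sigma\in\mathbb R^q$, put $\varepsilon(\sigma)=\exp(-\min_i\sigma_i)$.

Let $\Psi$ and $\psi$ be smooth maps from $\{h>0\}$ to $\mathbb M$ and $\mathbb R^q$. On $\Omega=\{(u,\sigma):\varepsilon(\sigma)<h(u)^{C_0}\}$, consider a $C^2$ map into $\mathbb M\times\mathbb R^q$ of the form
$$\Phi(u,\sigma)=\big(\Psi(u),\,A\sigma+\psi(u)\big)+E(u,\sigma).$$
Put $\Pi_M(u)=\prod_{j<M}h(\Psi^ju)$, with value $0$ if one of these points lies in $\{h=0\}$. We assume the following.

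**(H1)** The first two derivatives of $\Psi$ and $\psi$ are bounded by $h^{-C_0}$. Also $|\operatorname{Jac}\Psi|\ge h^{C_0}$ and $\|\psi\|\le C_0\log(1/h)$. The error $E$ and its first two derivatives are bounded by $\varepsilon h^{-C_0}$.

**(H2)** For every $M$ there are $K_M$ and $\kappa_M\ge1$ with $\operatorname{vol}\{\Pi_M<\delta\}\le K_M\delta^{1/\kappa_M}$ for all $\delta>0$. Moreover, $\liminf_M\kappa_M/\tau^M=0$.

Call an orbit $(u_t,\sigma_t)$ *good* if it stays in $\Omega$ forever and $\tau^{-t}\sigma_t$ converges to a vector with positive entries.

**Proposition 5.** *For every $K\ge1$ there is $\alpha>0$ such that the following holds for all large $L$. Any measure on $\mathbb M\times[L/K,KL]^q$ with density at most $K$ gives mass at most $2e^{-\alpha L}$ to the points whose orbits are not good.*

*Proof.* **Step 1: one application of $\Phi$.** We claim that there is $C_1$ such that, for $0<\delta\le\frac12$, the set $B_\delta=\{h\ge\delta,\ \varepsilon\le\delta^{C_1}\}$ lies in $\Omega$ and
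$$\operatorname{vol}(B_\delta\cap\Phi^{-1}O)\le\delta^{-C_1}\operatorname{vol}(O)\tag{3}$$
for every measurable $O$. In this step, the implied constants do not depend on $C_1$.

Within distance $c\delta$ of $B_\delta$ we have $h\ge\delta/2$ and $\varepsilon\le2\delta^{C_1}$. The map without $E$ has Jacobian of modulus $|\det A||\operatorname{Jac}\Psi|$. So for large $C_1$, (H1) bounds $D\Phi$, $(D\Phi)^{-1}$ and $D^2\Phi$ there by $\delta^{-O(1)}$. Hence $\Phi$ is injective on a ball of radius $\delta^{O(1)}$ about each point of $B_\delta$.

Every preimage in $B_\delta$ of a point $(u',\sigma')$ satisfies $\|\sigma-A^{-1}\sigma'\|=O(\log(1/\delta))$. By packing, there are at most $\delta^{-O(1)}$ such preimages. The area formula gives (3).

**Step 2: the tests.** By (H2), fix $M$ and $\kappa=\kappa_M$ with
$$\mu:=1+3\kappa(4C_1+2)<\tau^M.$$
Define
$$\Lambda_l=\exp(\alpha L\mu^l),\qquad \delta_l=\Lambda_l^{-3\kappa},$$
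so that $\Lambda_{l+1}=\Lambda_l\,\delta_l^{-(4C_1+2)}$. An orbit *passes test $l$* if $\Pi_M(u_{lM})\ge\delta_l$. From now on, constants may depend on $M$ and $K$, but not on $\alpha$, $L$ or $l$.

Choose $\alpha$ small and then $L$ large. We claim that an orbit passing tests $0,\dots,l$ is defined up to time $(l+1)M$ and satisfies
$$cL\tau^t\le(\sigma_t)_i\le CL\tau^t\qquad(t\le(l+1)M),\tag{4}$$
$$h(u_{lM+j})\ge\tfrac12h(\Psi^ju_{lM}),\qquad\varepsilon(\sigma_{lM+j})\le(\delta_l/4)^{C_1}\qquad(j<M).\tag{5}$$

We use induction on time. Write
$$\sigma_t=A^t\sigma_0+\sum_{k<t}A^{t-1-k}b_k.\tag{6}$$
By (H1) and the earlier instances of (5), $\|b_k\|\le C\alpha L\mu^{k/M}$. Since $\|A^t\|\le C\tau^t$ and $\mu^{1/M}<\tau$, the sum has norm at most $C\alpha L\tau^t$. Comparison with the Perron vector shows that every entry of $A^t\sigma_0$ is of order $L\tau^t$. This proves (4) at time $t$ for small $\alpha$.

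For $t=lM+j$, it follows that
$$\varepsilon(\sigma_t)\le\exp(-cL\mu^l)=\delta_l^{\,c/(3\kappa\alpha)}.$$
The exponent is as large as we wish. Test $l$ gives $h\ge\delta_l$ at each model point $\Psi^ju_{lM}$. While the true orbit is within $c\delta_l$ of the model orbit, each step multiplies their distance by at most $\delta_l^{-C}$ and adds at most $\varepsilon\delta_l^{-C}$. For small $\alpha$, the distance stays below $\delta_l^2$ during these $M$ steps. Since $h$ is Lipschitz, (5) follows.

If an orbit passes every test, then $\sum_k\tau^{-k}\|b_k\|<\infty$. As $\tau^{-t}A^t$ converges, (6) and (4) show that the orbit is good.

**Step 3: few orbits fail.** Restrict the initial measure to the orbits passing tests $0,\dots,l-1$, and push it forward to time $lM$. We show by induction that the result has density at most $\Lambda_l$. This holds for $l=0$.

Partition the points that pass test $l$ according to the integers $i_j\ge1$ with
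$$2^{-i_j}\le h(\Psi^ju)<2^{1-i_j},\qquad j<M.$$
Since $h\le\frac12$, we have $2^{-i_j}\ge h(\Psi^ju)^2$, and hence $2^{\sum_j i_j}\le\delta_l^{-2}$. There are at most $2^I$ tuples of positive integers with sum at most $I$. So there are at most $\delta_l^{-2}$ classes.

By (5), at its $j$th step a class lies in $B_\delta$ with $\delta=2^{-i_j-1}$. By (3), its density grows over the block by a factor of at most
$$\prod_j4^{i_jC_1}\le\delta_l^{-4C_1}.$$
Summing over classes gives the bound $\Lambda_{l+1}$.

Finally, by (4) and (H2), the mass that first fails at test $l$ is at most
$$\Lambda_l\,(CL\tau^{lM})^q\,K_M\Lambda_l^{-3}\le\Lambda_l^{-1}$$
for large $L$, uniformly in $l$. These masses sum to at most $2e^{-\alpha L}$. ∎

To verify (H2) we use a standard fact.

**Sublevel estimate.** *If a real-analytic function $\phi$ on $\mathbb M$ vanishes to order at most $\kappa$ at every point, then $\operatorname{vol}\{|\phi|<\delta\}\le C\delta^{1/\kappa}$.*

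Indeed, by Weierstrass preparation, $\phi$ is locally a unit times a monic polynomial of degree $k\le\kappa$ in one coordinate. Such a polynomial is smaller than $\delta$ only within distance $\delta^{1/k}$ of its roots.

We apply this to polynomials that are homogeneous in each vector variable. For these, restriction to $\mathbb M$ does not change the order of vanishing.

### C.3 Proof of Theorem 1

**Step 1: condition (H1).** Describe a table by $d_i=\|e_i\|$ and $u_i=e_i/d_i$. Use the coordinates
$$\sigma_0=\log(1/d_0),\qquad\sigma_i=\log(1/s_{i-1})\quad(1\le i\le p).$$
Define
$$h(u)=c\,\big|\det DQ(u_0)\cdot\det(u_0,\dots,u_{n-1})\cdot\det(u_p,u_1,\dots,u_{n-1})\big|,$$
with $c>0$ chosen so that $h\le\frac12$.

By (2), the quantities $d_i$, $s_i$ and $\nu_i-Q(u_i)$ are $O(\varepsilon)$, together with their first two derivatives in $(u,\sigma)$. Setting them to zero in Lemma 4 gives
$$\Theta_0(u)=\frac{\det(u_p,u_1,\dots,u_{n-1})}{\det(u_0,\dots,u_{n-1})}\,Q(u_0).$$
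For large $C_0$, the lemma gives $\Theta-\Theta_0=O(\varepsilon h^{-C})$ on $\Omega$, with two derivatives. Euler's identity $DQ(u)u=rQ(u)$ gives $\|Q(u_0)\|\ge c|\det DQ(u_0)|$. Hence $ch\le\|\Theta_0\|\le C/h$.

The next table has directions $(u_1,\dots,u_p,\Theta/\|\Theta\|)$ and coordinates
$$\sigma_0'=\sigma_0+\sigma_1,\qquad\sigma_i'=\sigma_{i+1}\ \ (1\le i<p),\qquad\sigma_p'=(r-1)\sigma_0-\log\|\Theta\|.$$
The linear part $A$ is invertible and primitive. Its Perron root satisfies $\tau=1+(r-1)\tau^{-p}$, which is the equation in the theorem.

Define $\Psi$ and $\psi$ by replacing $\Theta$ with $\Theta_0$. The last component of $\Psi$ is $\pm Q(u_0)/\|Q(u_0)\|$, with locally constant sign. Therefore
$$|\operatorname{Jac}\Psi|=\frac{|\det DQ(u_0)|}{r\|Q(u_0)\|^n}\ge ch.$$
Since $h\le\frac12$, constants can be absorbed into powers of $h$, and (H1) follows.

**Step 2: condition (H2).** Take $M=m(p+1)$. Along the orbit of $\Psi$, the direction with index $l(p+1)+i$ is $\pm Q^l(u_i)/\|Q^l(u_i)\|$, where $Q^l$ is the $l$th iterate. The normalizing norms are bounded above. Dropping them gives $\Pi_M\ge c_M|\phi_M|$, where $\phi_M$ is a polynomial, homogeneous in each $u_i$, of degree at most $C\sum_{l\le m}r^l\le C'r^m$.

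Since $\det DQ\not\equiv0$, the image of each $Q^l$ contains an open set. The $p+1$ directions in any one table come from distinct variables $u_i$. So no factor of $\phi_M$ vanishes identically.

The sublevel estimate now gives $\kappa_M\le C'r^m$. Because $\tau^{p+1}>r$, we get $\kappa_M/\tau^M\to0$ along these $M$. The remaining $M$ are covered because $\Pi_M$ decreases in $M$.

**Step 3: the first $p+1$ steps.** It remains to pass from a table of points of comparable size to one with separated sizes. Write $e_i=\rho z_i$ for $i\le p$, with $(z_0,\dots,z_p)$ in the unit ball. Use the scales
$$d_i=\rho\quad(i\le p),\qquad d_{p+j}=\rho^{1+j(r-1)}\quad(1\le j\le p+1).$$
By Lemma 4, step $j\in\{0,\dots,p\}$ appends exactly $\Theta$ to the scaled table. As $\rho\to0$, this step converges locally in $C^1$, off the set $\det U=0$, to a rational map
$$S_j(z_0,\dots,z_p)=(z_1,\dots,z_p,\Theta).$$
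Here the current table is reindexed from $0$. In the limit, $s_i=1$ for $i<p-j$ and $s_i=0$ otherwise.

We show that the Jacobian of $S_j$ is not identically zero. Let $k=\min(p,p-j+1)$. In the limit,
$$\Theta=-\mathbf 1_{j=0}\,Q(z_p)+\sum_{i<k}\omega_i\big(s_iQ(z_{i+1})-Q(z_i)\big),$$
where $\omega$ is the solution of least norm of $\sum_{i<\max(k,n)}\omega_ia_i=z_p$, and $a_i=s_iz_{i+1}-z_i$.

The vectors $a_1,\dots,a_{p-1},z_p$ can be prescribed freely, and we fix them generically. Put $z_0=Rz$ and let $R\to\infty$. There are two cases.

- If $k\le n$, Cramer's rule gives $R\omega_0\to-\ell(z)$, where
$$\ell(z)=\frac{\det(z_p,a_1,\dots,a_{n-1})}{\det(z,a_1,\dots,a_{n-1})}.$$
- If $k>n$, let $\Gamma=\sum_{1\le i<k}a_ia_i^\top$. Then
$$\omega_0=\frac{a_0^\top\Gamma^{-1}z_p}{1+a_0^\top\Gamma^{-1}a_0},\qquad\omega_i=a_i^\top\Gamma^{-1}(z_p-\omega_0a_0)\quad(1\le i<k).$$
So $R\omega_0\to-\ell(z)$, where $\ell(z)=z^\top\Gamma^{-1}z_p\,/\,z^\top\Gamma^{-1}z$.

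In both cases, $R\omega_0$ and the other $\omega_i$ are rational in $(z,1/R)$ and regular at $1/R=0$ for generic $z$. Thus $R^{1-r}\Theta\to\ell(z)Q(z)$ locally in $C^1$. Since $\ell$ is homogeneous of degree $-1$, Euler's identity gives
$$\det D(\ell Q)=\Big(1-\frac1r\Big)\ell^{\,n}\det DQ\not\equiv0.$$
Hence $\partial\Theta/\partial z_0$ is generically invertible, as claimed.

It follows that, off a closed null set, all steps of $S=S_p\circ\dots\circ S_0$ are regular, $S$ is a local diffeomorphism, and its $p+1$ output vectors are nonzero. Choose a compact set $\mathcal K$ of such points that fills all but a fraction $\zeta$ of the unit ball.

For small $\rho$, the true scaled map is $C^1$-close to $S$ near $\mathcal K$. It is therefore injective on each ball of a fixed finite cover of $\mathcal K$, with Jacobian bounded below. The image of the uniform measure on $\mathcal K$ thus has density in $(u,\sigma)$ bounded independently of $\rho$. With $L=\log(1/\rho)$, it is supported where
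$$\sigma=\big(rL,(r-1)L,\dots,(r-1)L\big)+O(1).$$

By Proposition 5, the fraction of initial tables whose orbits are not good is at most $\zeta+2\rho^\alpha$. Let $\rho\to0$ and then $\zeta\to0$. For a good orbit, the coordinate $\sigma_0$ gives the asserted limit. ∎

### C.4 Proof of Theorem 3

For Algorithm 2, the degree and the logarithm of the error both double in each cycle. Counting degrees no longer gives (H2), so we bound orders of vanishing directly.

Put $\kappa_*=2n\cdot2^{n(n-1)}$. Call a homogeneous quadratic map $P:\mathbb C^n\to\mathbb C^n$ *regular* if, for every $j\ge0$ and every nonzero form $\phi$ of degree $2n$, the polynomial $\phi\circ P^j$ vanishes to order at most $\kappa_*$ at every nonzero point.

Let $\mathcal Z_j$ be the set of maps that violate this condition for a given $j$. It is the projection of a closed algebraic set along the projective spaces of forms and of points, so it is algebraic. It is invariant under nonzero scaling and under linear conjugation.

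A regular map has no nonzero root, since $\phi\circ P^j$ would vanish there to unbounded order. It is therefore a finite map, and $\det DP\not\equiv0$.

**Lemma 6.** *There is a complex cubic form $T$ such that $\Sigma\nabla T$ is regular.*

*Proof.* Take algebraically independent numbers $m_{ij}=m_{ji}$ for $i<j$, and put $m_{ii}=0$. Define
$$B=I+2(m_{ij}),\qquad P(z)=B\,(z_1^2,\dots,z_n^2)^\top.$$
Extend the $2$-adic absolute value to $\mathbb Q(m_{ij})$ by the Gauss norm, and then to $\mathbb C$. The residue field has characteristic $2$, and the residues $\bar m_{ij}$ for $i<j$ are algebraically independent over $\mathbb F_2$. The matrix $B$ reduces to $I$, so it is invertible.

Consider a nonzero orbit $z(t)=P^t(z)$, scaled so that $\max_j|z_j|_2=1$. Its reduction is $\bar z_j(t)=\bar z_j^{\,2^t}$. We claim that each coordinate vanishes at most $n-1$ times.

Let $t_0$ be the first time with $z_i(t_0)=0$. Then $\bar z_i=0$, and $|z_i(t)|_2\le|2|_2$ for all $t\ge t_0$. If also $z_i(t)=0$ for some $t>t_0$, then
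$$z_i(t-1)^2+2\sum_{j\ne i}m_{ij}z_j(t-1)^2=0.$$
Dividing by $2$ and reducing gives $\sum_{j\ne i}\bar m_{ij}\bar z_j^{\,2^t}=0$.

Suppose this holds at $n-1$ distinct times $t_l$, and let $t_*$ be the largest. Raising the $l$th equation to the power $2^{t_*-t_l}$ gives
$$\sum_{j\ne i}\bar m_{ij}^{\,2^{t_*-t_l}}\;\bar z_j^{\,2^{t_*}}=0,\qquad l=1,\dots,n-1.$$
The determinant of this linear system is a sum of distinct monomials in algebraically independent elements, so it is nonzero. Hence $\bar z=0$, a contradiction. This proves the claim.

The local degree of $P$ at a point with $k$ zero coordinates is $2^k$, and local degrees multiply. So every iterate $P^j$ has local degree $\mu\le2^{n(n-1)}$ at every nonzero point.

A finite holomorphic germ of local degree $\mu$ maps each small ball of radius $s$ onto a set containing a ball of radius $cs^\mu$. Composition with it therefore multiplies orders of vanishing by at most $\mu$. Thus $P$ is regular.

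Finally, all invertible complex symmetric matrices are congruent, so $B=V\Sigma V^\top$ for some $V$. For $T(e)=\frac13\sum_i(Ve)_i^3$ we have $V\Sigma\nabla T(e)=P(Ve)$. So $\Sigma\nabla T$ is conjugate to $P$. ∎

**The model for one cycle.** Let $\chi(\lambda)=\sum_i\chi_i\lambda^i$ be the characteristic polynomial of $G$, and define
$$P(u)=\sum_{i=0}^n\chi_iQ(G^iu),\qquad\Delta(u)=\det(u,Gu,\dots,G^{n-1}u).$$
We first prove the conclusion whenever $\Delta\not\equiv0$ and $P$ is regular.

Write $v_k=du$ with $\|u\|=1$ and $\sigma=\log(1/d)$. Apply Lemma 4 with $p=n$ and all scales equal to $d$. With two derivatives in $(u,\sigma)$,
$$z_i=G^iu+O(d),\qquad\nu_i=Q(G^iu)+O(d),\qquad\det U=\det J\cdot\Delta(u)+O(d).$$
At $d=0$ we get $\Theta_0=-\sum_i\beta_iQ(G^iu)$, where $\beta$ is the unique vector with $\sum_i\beta_i=1$ and $\sum_i\beta_iG^iu=0$. By the Cayley–Hamilton theorem, $\beta_i=\chi_i/\chi(1)$. Thus $\Theta_0=-P/\chi(1)$.

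Put $\phi=\Delta\cdot\det DP$, a nonzero form of degree $2n$, and $h=c|\phi|$. As in Step 1 of Section C.3, (H1) holds with
$$A=2,\qquad\Psi=\Theta_0/\|\Theta_0\|,\qquad\psi=-\log\|\Theta_0\|.$$
Moreover, $\Pi_M\ge c_M\prod_{j<M}|\phi\circ P^j|$. By regularity, this product vanishes to order at most $M\kappa_*=o(2^M)$, so (H2) holds.

Apply Proposition 5 to the uniform measure on the shell $\zeta\rho\le\|v_0\|\le\rho$. Let $\rho\to0$ and then $\zeta\to0$. The starting points with good orbits have density one. Along these orbits $\Theta$ is bounded, and $\|v_{k+1}\|=\|\Theta\|\,\|v_k\|^2$.

**Case (a).** A cyclic vector gives $\Delta\not\equiv0$. The linear map $Q\mapsto P$ has eigenvalues $\chi(\lambda_a\lambda_b)\ne0$, so it is invertible. By Lemma 6, each $\mathcal Z_j$ is a proper algebraic set, and its real points form a null set. Hence $P$ is regular for almost every $Q$.

**Case (b).** Let $H$ be the Hessian of $f$ and $T$ its cubic Taylor term. For diagonal $H$, both GDA maps have $G=I-\eta\Sigma H$. This matrix can have distinct eigenvalues, all different from $1$. So for almost every $H$, the matrix $J$ is invertible and $\Delta\not\equiv0$.

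The map $P$ depends rationally on $(H,T)$. It therefore suffices to find, for each $j$, one complex pair $(H,T)$ with $P\notin\mathcal Z_j$.

Take $T$ from Lemma 6 and $H=\theta\Sigma/\eta$ with $0<\theta<1$. Then $G=(1-\theta)I$, and
$$P=\big((1-\theta)^2-(1-\theta)\big)^nQ$$
is a nonzero multiple of $Q$. For simultaneous GDA, $Q=(\eta/\theta)\Sigma\nabla T$, which is regular. For alternating GDA,
$$\frac\theta\eta\,Q(x,y)=\big(\nabla_xT(x,y),\,-\nabla_yT((1-\theta)x,y)\big).$$
This tends to $\Sigma\nabla T$ as $\theta\to0$. Since $\mathcal Z_j$ is closed and invariant under scaling, $P\notin\mathcal Z_j$ for small $\theta$. ∎
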